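\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\mm}{\mathfrak{m}}

\title{Optimal Out-of-Distribution Bounds for Gevrey-Class Models\\ under Wasserstein Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the error of a Gevrey-$s$ model, such as a Transformer, grows when its inputs are displaced from the training distribution. Wang, Chang and Wu stated a bound in which the model contributes only $\exp(-Cd^{-1/(s+1)}\log(1/d))$ at Wasserstein-1 distance $d$. That statement is false. We replace it by a transport inequality for Lipschitz targets and for a class of training distributions that includes mixtures of nondegenerate log-concave laws. A displacement of size $d$ costs the model $\exp(-cd^{-1/(s+1)})$, with constants polynomial in the dimension. The exponent and the leading coefficients are optimal. For $s>1$, adding a suitable compactly supported noise to arbitrary training inputs lowers the cost to $\exp(-cd^{-1/s})$. This is smaller than the rate originally claimed, and no training distribution gives a better exponent.
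\end{abstract}

\section{Introduction}

Language models are often queried on inputs outside the support of their training data. Density ratios say nothing in this situation, so guarantees are usually stated in a Wasserstein distance. The standard ones, including recent ones for Transformers, multiply that distance by a Lipschitz constant of the model or of its loss \cite{redko,shen,zhang}. They make no use of higher smoothness. Results that do use it, such as \cite{demanet,adcock}, require a holomorphic target.

Wang, Chang and Wu \cite{wcw} proposed to exploit the Gevrey regularity of the model alone. Their main theorem concerns a Gevrey-$s$ model $F$ and an $L$-Lipschitz target $G$ on a compact set, with mean squared error (MSE) at most $\varepsilon$ under $P_1$. It asserts that, for $d=W_1(P_1,P_2)$,
\begin{equation}\label{eq:claimed}
\E_{P_2}|F-G|^2\le 3\varepsilon+3L^2d^2+6A^2\exp\big(-Cd^{-1/(s+1)}\log(1/d)\big).
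\end{equation}
The attraction of \eqref{eq:claimed} is that the model contributes less than any power of $d$. However, \eqref{eq:claimed} is false, and under its hypotheses the dependence on $d$ in the Lipschitz bound cannot be improved (Sec.~\ref{sec:examples}).

In this work we show that the phenomenon does occur, and we find its rate. Two changes are needed: a geometric condition on $P_1$, and a transport cost that distinguishes short displacements from long ones. Sec.~\ref{sec:related} compares our results with the literature and credits the classical tools behind them. Our contributions are the following.
\begin{itemize}
\item We prove a transport inequality in which a displacement $r$ costs the model $\exp(-cr^{-1/(s+1)})$ (Theorem~\ref{thm:main}). The test distribution and the coupling are arbitrary. The coefficients of the training error and of the target term can be taken arbitrarily close to their optimal values, $1$ and $2$.
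\item For training distributions with a hard edge, we determine the worst test error as a function of both the training error and the shift size, up to constants in front of and inside the exponential (Theorem~\ref{thm:law}). In particular, $1/(s+1)$ is the exact exponent, and the logarithm in \eqref{eq:claimed} cannot be recovered.
\item For arbitrary data smoothed by a compactly supported noise, we raise the exponent to $1/s$ when $s>1$, and to any number below $1$ when $s=1$. We show that $1/s$ is the limit for every training distribution (Theorem~\ref{thm:soft}).
\end{itemize}

\section{Problem Formulation}

We first fix notation and then describe the training distributions that we treat.

\subsection{Notation}
\begin{itemize}
\item $K\subset\R^n$ is a compact convex set with nonempty interior. The Euclidean norm is $|\cdot|$, and $\Ball(z,\rho)$ is a closed ball. For a random vector $Z$, $\|Z\|_2=(\E|Z|^2)^{1/2}$.
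\item The model $F:K\to\R^m$ is smooth. For $s\ge1$ and $A,R>0$ we write $F\in G^s(A,R)$ if its directional derivatives satisfy
\[
|\partial_v^kF(x)|\le AR^k(k!)^s\qquad(x\in K,\ |v|=1,\ k\ge0).
\]
\item The target $G:K\to\R^m$ is $L$-Lipschitz, and $h=F-G$.
\item $\err(P)=(\int|h|^2\,dP)^{1/2}$. The training and test distributions $P_1,P_2$ live on $K$, and $\err(P_1)^2\le\varepsilon$.
\item A coupling is a pair $(X,Y)$ with $X\sim P_1$ and $Y\sim P_2$. For $1\le p\le\infty$, $W_p$ is the minimum over couplings of the $L^p$ norm of $|X-Y|$.
\end{itemize}
Since $h$ is $(AR+L)$-Lipschitz, we always have the classical bound
\begin{equation}\label{eq:baseline}
\err(P_2)\le\sqrt\varepsilon+(AR+L)W_2\le\sqrt\varepsilon+(AR+L)\sqrt{\operatorname{diam}(K)\,W_1}.
\end{equation}

\subsection{Regular Training Distributions}

\begin{definition}[Regular Distribution]\label{def:regular}
Let $0<\rho\le D$ and $\kappa\ge1$. A probability density $f$ on $K$ is \textbf{$(\rho,D,\kappa)$-star-regular} if there is a ball $\Ball(z_0,\rho)\subset K$ such that
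\[
|z-x|\le D\qquad\text{and}\qquad f\big(x+t(z-x)\big)\ge f(x)/\kappa
\]
whenever $f(x)>0$, $z\in\Ball(z_0,\rho)$ and $0\le t\le1/(2n)$. A distribution is \textbf{$(\rho,D,\kappa)$-regular} if it is a mixture $\int f_\omega\,\pi(d\omega)$ of such densities, with $f_\omega$ and $z_0(\omega)$ measurable in $\omega$.
\end{definition}

The density need not be continuous or bounded below, and its support need not be connected. The following distributions are regular.
\begin{itemize}
\item \textbf{Uniform laws.} The uniform law on a set that is star-shaped with respect to every point of a ball of radius $\rho$ is regular with $\kappa=1$.
\item \textbf{Log-concave laws.} There are absolute constants $c_0,C_0>0$ such that every isotropic log-concave density satisfies $f(z)\ge e^{-C_0n}\sup f$ for $|z|\le c_0$ \cite[Theorem 5.14]{lv}. Also $f(x+t(z-x))\ge f(x)^{1-t}f(z)^t$. Hence every log-concave law on $K$ with covariance at least $\lambda^2I$ is $(c_0\lambda,\operatorname{diam}K,e^{C_0/2})$-regular, and so is every mixture of such laws.
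\item \textbf{Arbitrary data with noise.} The convolution of any distribution with the uniform law on $\Ball(0,\rho)$ is $(\rho,2\rho,1)$-regular, provided it is supported in $K$.
\item \textbf{Bounded reweightings.} Multiplying a regular density by a function with values in $[1/b,b]$ and renormalizing multiplies $\kappa$ by at most $b^2$.
\end{itemize}

\section{Examples}\label{sec:examples}

Four examples show what a correct theorem has to assume and what it can assert. In all of them $K=[-1,2]$ and $m=1$.

\paragraph{Some condition on $P_1$ is needed.}
Take $F(x)=x$, $G=0$, $P_1=\delta_0$ and $P_2=\delta_d$. Then $\varepsilon=L=0$, every $W_p$ equals $d$, and the test MSE is $d^2$. This contradicts \eqref{eq:claimed} for small $d$, whatever the constants $A,C>0$.

\paragraph{$W_1$ alone is not enough.}
Let $P_1$ be uniform on $[0,1]$ and $P_2=(1-t)P_1+t\delta_{-1}$. Take $F=0$ and $G(x)=\max(-x,0)$. Then $\varepsilon=0$, $W_1=3t/2$, and the test MSE is $t$. So \eqref{eq:baseline} has the right order in $W_1$, whereas \eqref{eq:claimed} would give $O(t^2)$.

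\paragraph{A bounded density is not enough.}
Let $P_1$ be uniform on $[0,d^2]\cup[1,2-d^2]$, and let $P_2$ be its translate by $-d$. Take $G=0$ and $F(x)=bxe^{-Nx^2}$, where $N=3\log(1/d)$ and $b=Ad^{3/R^2}/(2+1/R)$. Cauchy's estimate on discs of radius $1/R$ gives $F\in G^1(A,R)\subset G^s(A,R)$. For small $d$,
\[
\err(P_1)^2\le5b^2d^6,\qquad \err(P_2)^2\ge b^2d^4/8 .
\]
The test error thus exceeds any fixed multiple of the training error by a power of $d$.

\paragraph{The target must be charged twice.}
Let $P_1$ be uniform on $[0,1]$, $F(x)=Lx$, $G(x)=L|x|$ and $Y=X-r\mathbf 1\{X\le r^2\}$. Then $\varepsilon=0$, $\|X-Y\|_2=r^2$, and $\err(P_2)\ge2L(1-r)\|X-Y\|_2$.

\paragraph{Findings.}
The first two examples correspond to two steps in the argument of \cite{wcw}. The Gevrey Modulus Bound there estimates $|F(x)-F(y)|$ by a Taylor remainder and omits the Taylor polynomial, so its conclusion would force $\nabla F=0$. The target term there uses $\E|X-Y|^2\le(\E|X-Y|)^2$, which is Jensen's inequality reversed.

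\section{Theoretical Analysis}

We start with the property of Gevrey functions on which the upper bounds rest. We then state the main theorem, show that it is sharp, and improve the exponent by smoothing the training data.

\subsection{Gevrey Class Functions}

The condition $|\partial^\alpha F|\le AR^{|\alpha|}(\alpha!)^s$ used in \cite{wcw} implies $F\in G^s(A,\sqrt nR)$, by the multinomial formula. A Transformer built from affine maps, softmax attention, GeLU and regularized layer normalization is real analytic. It therefore lies in some $G^1(A,R)$, as observed in \cite{wcw}.

Let $F\in G^s(A,R)$ and $x,x+u\in K$. If $eR|u|N^{s-1}\le1$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Big|F(x+u)-\sum_{k<N}\frac{\partial_u^kF(x)}{k!}\Big|\le A(R|u|)^N(N!)^{s-1}\le Ae^{-N}.
\end{equation}

\subsection{A Transport Inequality for Gevrey Models}

\begin{theorem}[Main Theorem]\label{thm:main}
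There is an absolute constant $c>0$ with the following property. Let $F\in G^s(A,R)$, let $G$ be $L$-Lipschitz, and let $P_1$ be $(\rho,D,\kappa)$-regular with $\err(P_1)^2\le\varepsilon$. For $0<\eta\le1$ put
\[
r_\eta=\frac{c\,\eta^2\rho^2}{\sqrt\kappa\,nD\,(n+RD)},\qquad
\varphi(r)=\exp\big(-(r_\eta/r)^{1/(s+1)}\big),\qquad\varphi(0)=0.
\]
Then, for every distribution $P_2$ on $K$ and every coupling $(X,Y)$,
\begin{equation}\label{eq:main}
\err(P_2)\le(1+\eta)\sqrt\varepsilon+(2+\eta)L\,\|X-Y\|_2+15A\,\big\|\varphi(|X-Y|)\big\|_2 .
\end{equation}
\end{theorem}

The coefficient of $\sqrt\varepsilon$ cannot be less than $1$, as $Y=X$ shows. The coefficient of $L$ cannot be less than $2$, by the last example of Sec.~\ref{sec:examples}, in which the third term is $o(r^2)$. If the target is the sum of a Gevrey function and a Lipschitz function, the Gevrey part can be moved into $F$. In particular, the second term disappears for Gevrey targets.

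\textbf{Intuition.} By \eqref{eq:taylor}, $F$ is within $Ae^{-N}$ of a polynomial of degree less than $N$ on segments of length $\ell\approx N^{-(s-1)}$. By Markov's inequality, such a polynomial changes little over a distance $\ell/N^2\approx N^{-(s+1)}$, even at an endpoint of the segment. Below that scale $F$ is nearly affine, and since it fits $G$, it must inherit the slope of $G$. A displacement $r$ therefore allows $N\approx r^{-1/(s+1)}$.

\begin{proof}[Sketch of Proof]
From a training point $x$ we follow segments towards the ball of Definition~\ref{def:regular}. A localized Markov inequality bounds the derivatives of $F$ along each segment in terms of a maximal function of $h$. Averaging over the ball recovers the derivatives in all directions. A second averaging, at a smaller scale, compares $\nabla F(x)$ with a mollification of $\nabla G$. The maximal function does not depend on $N$, so $N$ can be chosen separately for each transported pair.
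\end{proof}

The full proof is in Sec.~\ref{sec:proofmain}.

\subsection{The Worst-Case Error at a Hard Edge}

Say that $P_1$ has a \textbf{hard edge} if, after a rigid change of coordinates, $x_1\ge0$ on its support and $\mu(t)=P_1(x_1\le t)$ satisfies
\begin{equation}\label{eq:edge}
\mu(\lambda t)\le C\lambda^\nu\mu(t)\qquad(t>0,\ \lambda\ge1)
\end{equation}
for some $C,\nu>0$. The uniform law on any convex body has a hard edge with $\nu=n$, as one sees by contracting the body towards a point of contact with a supporting hyperplane.

Let $\Psi(\sigma,d)$ be the supremum of $\err(P_2)$ over all $F\in G^s(A,R)$, all Lipschitz $G$ and all $P_2$ such that
\[
\err(P_1)+d\operatorname{Lip}(G)\le\sigma,\qquad W_\infty(P_1,P_2)\le d .
\]

\begin{theorem}[Worst-Case Test Error]\label{thm:law}
Let $P_1$ be regular, have a hard edge, and be supported in the interior of $K$. Put $\Lambda=\log(A/\sigma)$. There are $c_*,c,C>0$, depending only on $P_1,K,s,R$, such that for $0<d\le c$ and $\Lambda\ge C$,
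\begin{align*}
c\,\sigma\exp\big(c\sqrt{d\Lambda^{s+1}}\big)&\le\Psi(\sigma,d)\le C\sigma\exp\big(C\sqrt{d\Lambda^{s+1}}\big)&&\text{if }d\Lambda^{s-1}\le c_*,\\
A\exp\big(-Cd^{-1/(s-1)}\big)&\le\Psi(\sigma,d)\le A\exp\big(-cd^{-1/(s-1)}\big)&&\text{if }d\Lambda^{s-1}>c_*.
\end{align*}
The second case occurs only for $s>1$. The upper bounds hold for every regular $P_1$.
\end{theorem}

\begin{corollary}[Optimality of the Exponent]
Let $P_1$ be as in Theorem~\ref{thm:law} and let $B\ge1$. Suppose that $\err(P_2)\le B(\sqrt\varepsilon+Ld)+\Delta(d)$ for all $F\in G^s(A,R)$, all Lipschitz $G$, and all $P_2$ with $W_\infty\le d$. Then there is $C'$ such that $\Delta(d)\ge A\exp(-C'd^{-1/(s+1)})$ for all small $d$.
\end{corollary}

\begin{proof}
Take $\Lambda=C'd^{-1/(s+1)}$. For small $d$ the first case applies. If $C'$ is large enough, it gives $\Psi\ge(B+1)\sigma$, and so $\Delta(d)\ge\sigma$.
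\end{proof}

Theorem~\ref{thm:law} is proved in Sec.~\ref{sec:prooflaw}.

\subsection{Smoothed Training Data and the Best Possible Exponent}

The factor $N^2$ in Markov's inequality is an endpoint effect. In the middle of an interval, Bernstein's inequality gives $N$. If the training density decays fast enough at its boundary, all but exponentially little of the mass behaves like the middle of an interval. This yields a remainder smaller than the one in \eqref{eq:claimed}.

\begin{theorem}[Optimal Training Distributions]\label{thm:soft}
\leavevmode
\begin{enumerate}
\item Let $\gamma>0$, and let $U$ have density proportional to $\exp(-(1-|u|^2)^{-\gamma})$ on the unit ball. Let $P_1$ be the law of $X_0+\rho U$, where $X_0$ is any random vector independent of $U$ with $\Ball(X_0,\rho)\subset K$. Suppose that $0<\beta\le1/s$, $\beta<\gamma/(\gamma+1)$ and $0<\eta\le1$. If $F\in G^s(A,R)$, $G$ is $L$-Lipschitz and $W_\infty(P_1,P_2)\le d$, then
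\[
\err(P_2)\le(1+\eta)\sqrt\varepsilon+(2+\eta)Ld+CA\exp(-cd^{-\beta}).
\]
Here $c,C>0$ depend only on $n,\rho,\gamma,\beta,R,\eta$.
\item Let $P_1$ be any distribution supported in the interior of $K$, and let $B\ge1$. For every small $d$ there are $F\in G^s(A,R)$ and $P_2$ with $W_\infty\le d$ such that, for $G=0$,
\[
\err(P_2)\ge B\,\err(P_1)+A\exp(-Cd^{-1/s}),\qquad C=C(B,R,s).
\]
\end{enumerate}
\end{theorem}

For $s>1$ and $\gamma>1/(s-1)$ we may take $\beta=1/s$, and the two parts match. For $s=1$, every $\beta<1$ is reached by taking $\gamma$ large. The proof is in Sec.~\ref{sec:proofsoft}.

\subsection{Quantifying Shift Size}

We now express \eqref{eq:main} through Wasserstein distances. Take $\eta=1/20$ and write $r_*=r_{1/20}$. Since $1.05^2/3+2.05^2/7+15^2/7200<1$, the Cauchy--Schwarz inequality gives the first two bounds below.
\begin{itemize}
\item \textbf{Bounded displacements.} If $W_\infty\le d$, then
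\[
\E_{P_2}|F-G|^2\le3\varepsilon+7L^2d^2+7200A^2\exp\big(-2(r_*/d)^{1/(s+1)}\big).
\]
This is the direct replacement for \eqref{eq:claimed}. For translations we may take $d=W_1$. For the scaling $x\mapsto(1\pm\delta)x$ we may take $d=\delta\max_K|x|$.
\item \textbf{Finite moments.} For $p\ge2$ we have $\varphi(r)^2\le C_{p,s}(r/r_*)^p$. After enlarging $C_{p,s}$,
\[
\E_{P_2}|F-G|^2\le3\varepsilon+7L^2W_p^2+C_{p,s}A^2(W_p/r_*)^p .
\]
The model contributes at order $W_p^p$, compared with $W_p^2$ in \eqref{eq:baseline}.
\item \textbf{Lower-dimensional data.} Suppose that each component of $P_1$ is a point mass or is $(\rho,D,\kappa)$-star-regular within an affine subspace. Let $Y'$ be the orthogonal projection of $Y$ onto the subspace of the component that produced $X$, and assume $Y'\in K$. Then \eqref{eq:main} holds with the extra term $(AR+L)\|Y-Y'\|_2$ (Sec.~\ref{sec:proofmain}). The Lipschitz constant of the model is thus paid only for displacement normal to the data.
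\end{itemize}
The training law of the mean square task in \cite{wcw} is a mixture of uniform laws on cubes of side $1/2$ in $\R^4$. It is $(1/4,1,1)$-regular and has a hard edge, and the test laws are its translates. The Chain-of-Thought prompts in \cite{wcw} are piecewise affine images of uniform noise, so their training law has the form required in the third item.

\section{Limitations}

\paragraph{Training Distribution.}
Some hypothesis on $P_1$ is necessary, but Definition~\ref{def:regular} is only a sufficient one. In Theorem~\ref{thm:soft}, the training error is measured on the perturbed inputs with their correct labels.

\paragraph{Size of the Constants.}
The results concern small shifts. We have not optimized the absolute constants or the dependence on $n$, and $R$ can be large for a deep network. We make no claim that the bounds are numerically informative for the shifts in the experiments of \cite{wcw}.

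\paragraph{Meaning of Optimality.}
The lower bounds apply to guarantees that depend on the model only through $(s,A,R)$. A particular architecture may satisfy stronger ones.

\section{Conclusion}

On a regular training distribution, a Gevrey model that fits a Lipschitz target is about as stable under small displacements as the target itself. The remaining error is a stretched exponential in the inverse displacement. Its exponent is $1/(s+1)$ at a hard edge, and the supremum of the exponent over training distributions is $1/s$.

\paragraph{Future Work.}
We have not determined the exact exponent for the noise of Theorem~\ref{thm:soft} when $\gamma$ is small, or whether a compactly supported law attains the exponent $1$ when $s=1$. The best dependence of $r_\eta$ on the dimension is also open.

\section*{Impact Statement}
This work is mathematical. It corrects a robustness guarantee that would understate the risk of a deployed model if used as stated.

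\appendix

\section{Localized Polynomial Inequalities}

In this section $p$ is an $\R^m$-valued polynomial of degree at most $N$, with $N\ge1$. By pairing with a unit vector we may assume $m=1$ in the proofs. We write $T_k$ for the Chebyshev polynomials.

\begin{lemma}[Localized Markov Inequality]\label{lem:markov}
There is an absolute constant $C_1\ge1$ such that, for all $k\ge1$,
\[
\frac{|p^{(k)}(0)|}{k!}\le\frac{(C_1N^2)^k}{(2k)!}\,J,\qquad J=\int_0^1|p(t)|\frac{N^2\,dt}{(1+N^2t)^3}.
\]
\end{lemma}

\begin{proof}
\textbf{Growth on $[0,1]$.} Let $\tau=T_N(1+2/N^2)$. Since $T_N$ is convex on $[1,\infty)$ and $T_N'(1)=N^2$, we have $\tau\ge3$. Also $\tau=\cosh(2N\operatorname{arsinh}(1/N))\le\cosh2<4$. Therefore
\[
q(t)=\frac{\tau-T_N(1-2t)}{1+N^2t}
\]
is a polynomial of degree $N-1$ with $2\le(1+N^2t)q(t)\le5$ on $[0,1]$.

For a polynomial $P$ of degree at most $j$ on $[0,1]$, the Legendre expansion gives $\|P\|_{L^\infty}^2\le(j+1)^2\|P\|_{L^2}^2$, and hence $\|P\|_{L^\infty}\le(j+1)^2\|P\|_{L^1}$. Applied to $P=pq^3$, this gives $|pq^3|\le16\cdot125\,J$. Thus
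\[
|p(t)|\le250J(1+N^2t)^3\qquad(0\le t\le1).
\]

\textbf{Growth in the plane.} Put $t(w)=-(1-w)^2/(4w)$, so that $w^Np(t(w))$ is a polynomial in $w$. On $|w|=1$ we have $t(w)=|1-w|^2/4\in[0,1]$ and $1+N^2t(w)\le|1+N(1-w)|^2$. The function $1+N(1-w)$ has no zero in the closed unit disc. By the maximum principle,
\[
|w^Np(t(w))|\le250J\,|1+N(1-w)|^6\qquad(0<|w|\le1).
\]
Every $t\in\mathbb C$ equals $t(w)$ for some such $w$, because the two solutions have product $1$. For this $w$ we have $|1-w|\le2\sqrt{|t|}$ and $\log(1/|w|)\le|w|^{-1/2}-|w|^{1/2}\le2\sqrt{|t|}$. It follows that $|p(t)|\le250Je^{14N\sqrt{|t|}}$. Cauchy's estimate on $|t|=k^2/N^2$, together with $(2k)!\le4^kk^{2k}$, proves the lemma.
\end{proof}

\begin{lemma}[Localized Bernstein Inequality]\label{lem:bernstein}
For $0<\alpha<1$ there is $C_\alpha\ge1$ such that, for all $k\ge1$,
\[
\frac{|p^{(k)}(0)|}{k!}\le(C_\alpha N)^kJ,\qquad J=\int_{-1}^1|p(t)|\,Ne^{-(N|t|)^\alpha}dt .
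\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\alpha$. Let $n_i$ be the least odd integer with $n_i\ge eNi^{-1/\alpha}$, and set
\[
q(t)=\prod_{i=1}^N\frac{\sin(n_i\arcsin t)}{n_it}.
\]
This is a polynomial of degree at most $CN$ with $q(0)=1$. On $[-1,1]$ its $i$th factor has modulus at most $\min\{1,1/(n_i|t|)\}$, which is at most $1/e$ when $i\le(N|t|)^\alpha$. So $|q(t)|\le e^{1-(N|t|)^\alpha}$. In $L^1[-1,1]$ this gives $\|pq\|_{L^1}\le eJ/N$ and $\|q\|_{L^1}\le C/N$.

If $P$ has degree at most $j$, with $j\ge1$, then $P(\sin\vartheta)\cos\vartheta$ is a trigonometric polynomial of degree at most $j+1$ whose Fourier coefficients are bounded by $\|P\|_{L^1}/\pi$. Summing its Fourier series at $\vartheta=\arcsin t$ gives $|P(t)|\le Cj\|P\|_{L^1}$ for complex $|t|\le1/(2j)$.

Hence $|pq|\le CJ$ and $|q|\le C$ on a disc $|t|\le c/N$. By the Schwarz lemma, $|q|\ge1/2$ on a smaller disc $|t|\le c'/N$. There $|p|\le2CJ$, and Cauchy's estimate finishes the proof.
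\end{proof}

\section{Generalization Bound under Wasserstein Shift}\label{sec:proofmain}

\subsection{Bounding Increments of the Model}

Let $\xi=uv$, where $u$ is the cosine of a uniform angle and $v$ is an independent uniform point of the unit sphere. Then $|\xi|\le1$, $\E\xi=0$ and $\E\xi\xi^{\top}=I/(2n)$.

\begin{lemma}[Increment Bound]\label{lem:increment}
Let $F\in G^s(A,R)$ and let $G$ be $L$-Lipschitz. Fix $x\in K$, $w_0\in\R^n$, an integer $N\ge2$, numbers $0<\rho\le D'$ and $M\ge eRD'N^{s-1}$, coefficients $0<a_k\le1$, and a measurable function $\mm\ge0$ on the unit ball. Assume that, for each $|\xi|\le1$, the vector $w=w_0+\rho\xi$ satisfies $|w|\le D'$, $x+w/M\in K$, and
\begin{equation}\label{eq:H1}
\frac{|\partial_w^kF(x)|}{k!}\le a_kM^k\Big(\mm(\xi)+\frac{LD'}{M}+Ae^{-N}\Big)\qquad(1\le k<N).
\end{equation}
Put
\[
H=\|\mm(\xi)\|_2,\qquad Q=\frac{4\sqrt nD'}{\rho},\qquad\Gamma=\frac{4\sqrt nM}{\rho},\qquad S=H+\frac{QL}{\Gamma}+Ae^{-N}.
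\]
Let $y\in K$ and $r=|y-x|$.
\begin{enumerate}
\item If $eRrN^{s-1}\le1$, then $|F(y)-F(x)|\le S\sum_{1\le k<N}a_k(\Gamma r)^k+Ae^{-N}$.
\item Let $0<\eta,\eta'\le1$ and $\theta=\eta/(2Q)$. Assume also that
\begin{equation}\label{eq:H2}
\frac M\theta\int_0^{\theta/M}|h(x+tw)|\,dt\le\mm(\xi)\qquad(|\xi|\le1).
\end{equation}
If $\Gamma r\le\theta\eta'/3$, then $|F(y)-F(x)|\le\eta'H+(1+\eta)Lr+2Ae^{-N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: All directions.} Fix $1\le k<N$ and a unit vector $\zeta\in\R^m$. For fixed $v$, the function $P(u)=\langle\zeta,\partial^k_{w_0+\rho uv}F(x)\rangle$ is a polynomial of degree at most $k$. Its coefficient of $u^k$ is $\rho^k\langle\zeta,\partial_v^kF(x)\rangle$. By Chebyshev orthogonality this coefficient equals $2^k\E_u[P(u)T_k(u)]$, so its modulus is at most $2^k(\E_uP^2)^{1/2}$.

The homogeneous polynomials of degree $k$ form an orthogonally invariant space of dimension at most $n^k$. On the sphere, the reproducing kernel of this space is constant on the diagonal and equal to the dimension. Thus the supremum of such a polynomial on the sphere is at most $n^{k/2}$ times its $L^2$ norm. We apply this to $v\mapsto\langle\zeta,\partial_v^kF(x)\rangle$ and use \eqref{eq:H1}. Since $D'/M=Q/\Gamma$, we obtain
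\begin{equation}\label{eq:alldir}
\sup_{|v|=1}\frac{|\partial_v^kF(x)|}{k!}\le a_k\Big(\frac{2\sqrt nM}{\rho}\Big)^kS\le a_k\Gamma^kS .
\end{equation}
Part 1 follows from \eqref{eq:taylor}.

\textbf{Step 2: The gradient.} We have $\theta\le1/8$. For $0<t\le\theta/M$ put
\[
Z(t,\xi)=F(x+tw)-F(x)-t\nabla F(x)w .
\]
By \eqref{eq:taylor} and \eqref{eq:H1},
\[
|Z(t,\xi)|\le\tfrac87\theta^2\big(\mm(\xi)+LD'/M+Ae^{-N}\big)+Ae^{-N}.
\]
Multiplying the definition of $Z$ by $2n\xi^\top$ and taking expectations gives
\begin{equation}\label{eq:grad}
t\rho\nabla F(x)=2n\,\E\big[G(x+tw)\xi^\top\big]+2n\,\E\big[(h(x+tw)-Z(t,\xi))\xi^\top\big].
\end{equation}
By the divergence theorem, $n\E_v[G(x+tw_0+t\rho uv)v^\top]$ is $t\rho u$ times the mean of $\nabla G$ over the ball $\Ball(x+tw_0,t\rho|u|)\subset K$. The first term on the right of \eqref{eq:grad} therefore has operator norm at most $2t\rho L\,\E u^2=t\rho L$.

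For any random vector $V$, Cauchy--Schwarz gives $\|2n\E[V\xi^\top]\|_{\rm op}\le\sqrt{2n}\|V\|_2$. Average \eqref{eq:grad} over $t\in[0,\theta/M]$, and apply this inequality and \eqref{eq:H2} to the second term. With $H'=H+Ae^{-N}$, the result is
\[
\|\nabla F(x)\|_{\rm op}\le L+\frac{\Gamma}{\sqrt2\,\theta}\Big(H'+\frac87\theta^2S\Big)\le\Big(1+\frac\eta2\Big)L+\frac{2\Gamma}{\theta}H'.
\]
The last step uses $\Gamma S=\Gamma H'+QL$ and $\theta Q=\eta/2$.

\textbf{Step 3: The increment.} Suppose that $\Gamma r\le\theta\eta'/3$. Then $eRrN^{s-1}\le rM/D'\le\Gamma r\le1$, so \eqref{eq:taylor} applies to $y-x$. By Step 2, the linear term is at most $(1+\eta/2)Lr+2\eta'H'/3$. By \eqref{eq:alldir}, the higher terms sum to at most
\[
2(\Gamma r)^2S=2(\Gamma r)^2H'+2(\Gamma r)QLr\le\eta'H'/3+\eta Lr/2 .
\]
Adding the remainder $Ae^{-N}$ proves part 2.
\end{proof}

\subsection{A Maximal Inequality}

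For $z\in\R^n$ define
\[
\mathcal M_zg(x)=\sup_{0<t\le1/(2n)}\frac1t\int_0^t\big|g\big(x+t'(z-x)\big)\big|\,dt'.
\]

\begin{lemma}\label{lem:maximal}
If $f$ is $(\rho,D,\kappa)$-star-regular and $z\in\Ball(z_0,\rho)$, then $\int(\mathcal M_zh)^2f\le8\kappa\int|h|^2f$.
\end{lemma}

\begin{proof}
Use polar coordinates $x=z+rv$. Since $(1-1/(2n))^{n-1}\ge1/2$, the function $r\mapsto r^{(n-1)/2}\mathcal M_zg(z+rv)$ is at most $\sqrt2$ times the one-sided Hardy--Littlewood maximal function of $r\mapsto r^{(n-1)/2}|g(z+rv)|$. That operator has norm at most $2$ on $L^2(\R)$. So $\int(\mathcal M_zg)^2\le8\int|g|^2$ for Lebesgue measure.

If $f(x)>\lambda>0$, the segment defining $\mathcal M_zh(x)$ lies in $\{f>\lambda/\kappa\}$. Taking $g=h\mathbf 1_{\{f>\lambda/\kappa\}}$ gives
\[
\int_{\{f>\lambda\}}(\mathcal M_zh)^2\le8\int_{\{f>\lambda/\kappa\}}|h|^2 .
\]
Integrate over $\lambda>0$.
\end{proof}

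\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a component $f=f_\omega$ and a point $x$ with $f(x)>0$. Put
\[
w_0=z_0-x,\qquad w=w_0+\rho\xi,\qquad\mm(\xi)=\mathcal M_{z_0+\rho\xi}h(x),\qquad H_\omega(x)=\|\mm(\xi)\|_2 .
\]
For an integer $N\ge2$, let $\ell=1/((2n+eRD)N^{s-1})$ and $M_0=N^2/\ell$. Let $p$ be the Taylor polynomial at $0$, of degree $N-1$, of $t\mapsto F(x+tw)-G(x)$. By \eqref{eq:taylor},
\[
|p(t)|\le|h(x+tw)|+LDt+Ae^{-N}\qquad(0\le t\le\ell).
\]
The weight $M_0(1+M_0t)^{-3}$ on $[0,\ell]$ has mass at most $1/2$ and first moment at most $1/(2M_0)$. It is decreasing, so it is a positive superposition of indicators of intervals $[0,t]$ with $t\le\ell\le1/(2n)$. Hence
\[
\int_0^\ell|p(t)|\frac{M_0\,dt}{(1+M_0t)^3}\le\mm(\xi)+\frac{LD}{M_0}+Ae^{-N}.
\]
Lemma~\ref{lem:markov}, applied to $t\mapsto p(\ell t)$, now gives \eqref{eq:H1} with
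\[
M=C_1M_0,\qquad D'=C_1D,\qquad a_k=1/(2k)!.
\]
We have $M\ge eRD'N^{s-1}$ and $1/M\le1/(2n)$. The latter gives $x+w/M\in K$ and \eqref{eq:H2}. So Lemma~\ref{lem:increment} applies for every $N\ge2$, with the same $H=H_\omega(x)$ and with
\begin{equation}\label{eq:Gamma}
Q=\frac{4C_1\sqrt nD}{\rho},\qquad\Gamma=\frac{N^{s+1}}{r_0},\qquad r_0=\frac{\rho}{4C_1\sqrt n\,(2n+eRD)} .
\end{equation}

Take $\eta'=\eta/\sqrt{8\kappa}$. The condition $\Gamma r\le\theta\eta'/3$ reads $N^{s+1}r\le r_0\eta^2/(6Q\sqrt{8\kappa})$. If the absolute constant $c$ is small enough, it follows from $N^{s+1}r\le r_\eta$.

Given $y\in K$ with $r=|y-x|>0$, choose $N=\lfloor(r_\eta/r)^{1/(s+1)}\rfloor$. If $N\ge2$, we use part 2 of Lemma~\ref{lem:increment} and $e^{-N}\le e\varphi(r)$. If $N<2$, then $\varphi(r)>e^{-2}$, and we use $|F(y)-F(x)|\le2A$. As $2e^2<15$, both cases give
\begin{equation}\label{eq:modulus}
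|F(y)-F(x)|\le\eta'H_\omega(x)+(1+\eta)L|y-x|+15A\varphi(|y-x|).
\end{equation}

Let $(X,Y)$ be a coupling. Given $(X,Y)$, draw $\omega$ with law proportional to $f_\omega(X)\pi(d\omega)$. Then $(\omega,X)$ has law $\pi(d\omega)f_\omega(x)\,dx$. Lemma~\ref{lem:maximal} and Fubini's theorem give
\begin{equation}\label{eq:Hnorm}
\|H_\omega(X)\|_2\le\sqrt{8\kappa}\,\err(P_1).
\end{equation}
Finally, $|h(Y)|\le|h(X)|+L|X-Y|+|F(Y)-F(X)|$. Inserting \eqref{eq:modulus} and taking $L^2$ norms proves \eqref{eq:main}.
\end{proof}

For the lower-dimensional variant, apply \eqref{eq:modulus} to $(X,Y')$ inside the subspace of the component $\omega$. The radius $r_\eta$ can only grow when the dimension falls, and $|X-Y'|\le|X-Y|$. For a point mass, $Y'=X$ and we take $H_\omega=0$. It remains to add $|h(Y)-h(Y')|\le(AR+L)|Y-Y'|$.

\section{Matching Bounds at a Hard Edge}\label{sec:prooflaw}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
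Set $c_*=\min\{1/(eR),r_0/4\}$, with $r_0$ as in \eqref{eq:Gamma}. We may assume $d\le c_*$, which excludes the second case when $s=1$.

\textbf{Upper bounds.} For $y\ge0$ we have $\sum_{k\ge1}y^k/(2k)!\le\min\{1,y\}e^{\sqrt y}$. Take a coupling with $|X-Y|\le d$ and an integer $N\ge2$ with $dN^{s-1}\le c_*$. Part 1 of Lemma~\ref{lem:increment}, with the parameters in \eqref{eq:Gamma}, gives
\[
|F(Y)-F(X)|\le e^{\sqrt{\Gamma d}}\big(H_\omega(X)+QLd+Ae^{-N}\big)+Ae^{-N}.
\]
With \eqref{eq:Hnorm} this yields
\[
\Psi(\sigma,d)\le C(\sigma+Ae^{-N})\exp\sqrt{dN^{s+1}/r_0}.
\]
In the first case, take $N=\lfloor\Lambda\rfloor$. In the second, take $N=\lfloor(c_*/d)^{1/(s-1)}\rfloor\le\Lambda$. Then $\sigma\le Ae^{-N}$ and $\sqrt{dN^{s+1}/r_0}\le N/2$, so $\Psi\le CAe^{-N/2}$. This gives the stated bound for small $d$.

\textbf{Lower bound in the first case.} In both lower bounds $G=0$, the model is a scalar function times a fixed unit vector, and $P_2$ is the translate of $P_1$ by $-d$ in the coordinate $x_1$. This translate lies in $K$ for small $d$. Note that \eqref{eq:edge} implies $\mu(t)\ge c\min\{1,t\}^\nu$.

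Fix an integer $j>\nu$ and consider the entire function $\Phi(y)=(\sin\sqrt y/\sqrt y)^{2j}$. It satisfies $|\Phi(y)|\le e^{2j\sqrt{|y|}}$ on $\mathbb C$. For $y>0$ it satisfies $0\le\Phi(y)\le\min\{1,y^{-j}\}$ and $\Phi(-y)\ge ce^{\sqrt y}$. For real $N\ge1$ put
\[
\ell=\frac1{RN^{s-1}},\qquad M=\frac{N^2}{\ell}=RN^{s+1},\qquad\psi(t)=e^{-N(t/\ell)^2}\Phi(Mt).
\]
If $|\operatorname{Im}t|\le\ell$ and $a=|\operatorname{Re}t|/\ell$, then $|\psi(t)|\le\exp\big(N(1-a^2+2j\sqrt{a+1})\big)\le e^{CN}$. Cauchy's estimate and $N^k\le e^Nk!$ give, on the real line,
\[
|\psi^{(k)}|\le e^{CN}k!\,R^kN^{(s-1)k}\le e^{(C+s-1)N}R^k(k!)^s .
\]
By a dyadic decomposition and \eqref{eq:edge},
\[
\int\psi(x_1)^2\,dP_1\le\mu(1/M)+\sum_{i\ge0}2^{-2ji}\mu(2^{i+1}/M)\le C_2^2\,\mu(1/M).
\]
Define $F(x)=\sigma\psi(x_1)/(C_2\sqrt{\mu(1/M)})$, so that $\err(P_1)\le\sigma$. Since $\mu(1/M)\ge cN^{-\nu(s+1)}$, we have $F\in G^s(\sigma e^{C_3N},R)$ for some $C_3\ge1$ independent of $N$. Choose $N=\Lambda/C_3$. Then $F\in G^s(A,R)$.

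Suppose that $Md\ge2$. The points with $0\le x_1\le1/M$ are moved into $-d\le x_1\le-d/2$. Therefore
\[
\err(P_2)\ge c\,\sigma\exp\big(\sqrt{Md/2}-N(d/\ell)^2\big).
\]
Since $d/\ell\le Rc_*\le1/e$, we have $N(d/\ell)^2=\sqrt{Md}\,(d/\ell)^{3/2}\le\sqrt{Md}/4$. Hence $\err(P_2)\ge c\sigma e^{\sqrt{Md}/4}$, and $Md$ is a constant multiple of $d\Lambda^{s+1}$.

If $Md<2$, then $d\Lambda^{s+1}$ is bounded, and the constant model $F=\sigma$ gives the bound.

\textbf{Lower bound in the second case.} Let $g(t)=\exp(-t^{-1/(s-1)})$ for $t>0$, and $g(t)=0$ otherwise. For a small $\vartheta=\vartheta(s)>0$, Cauchy's estimate on the circle of radius $\vartheta t$ about $t>0$ gives
\[
|g^{(k)}(t)|\le k!\,(\vartheta t)^{-k}\exp\big(-\tfrac12t^{-1/(s-1)}\big)\le R_s^k(k!)^s,
\]
where $R_s$ depends only on $s$. So $F(x)=Ag(-Rx_1/R_s)$ belongs to $G^s(A,R)$. It has $\err(P_1)=0$ and
\[
\err(P_2)\ge A\sqrt{\mu(d/2)}\;g\big(Rd/(2R_s)\big)\ge A\exp(-Cd^{-1/(s-1)}).\qedhere
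\]
\end{proof}

\section{Bounds for Smoothed Training Data}\label{sec:proofsoft}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
\textbf{Part 1.} Write $X=X_0+\rho U$, and realize $Y$ on the same probability space with $|X-Y|\le d$. Let $V(u)=(1-|u|^2)^{-\gamma}$ and
\[
\alpha=\max\{1/2,\ 2+1/\gamma-1/\beta\}.
\]
Since $1/\beta>1+1/\gamma$, we have $\alpha<1$. For an integer $N\ge2$ put
\[
\delta=(4N)^{-1/\gamma},\qquad\Omega=\{1-|U|^2\ge\delta\},\qquad\ell=c_1N^{1-1/\beta},\qquad M_0=N/\ell .
\]
Outside $\Omega$ we have $V(U)>4N$, so $\mathbb P(\Omega^c)\le Ce^{-4N}$. Because $1/\beta-1>1/\gamma$ and $1/\beta\ge s$, a small $c_1$, independent of $N$, ensures that $\ell\le\delta/4$ and $eR\rho\ell N^{s-1}\le1$.

On $\Omega$, the ball $\Ball(U,\delta/4)$ lies in $\{1-|u|^2\ge\delta/2\}$, where $|\nabla V|\le CN^{1+1/\gamma}$. After decreasing $c_1$, we get for $|t|\le\ell$ and $|\xi|\le1$ that
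\[
|V(U+t\xi)-V(U)|\le Cc_1N^{2+1/\gamma-1/\beta}\,\frac{|t|}{\ell}\le(M_0|t|)^\alpha .
\]
For fixed $t$ and $\xi$, the change of variables $u\mapsto u+t\xi$ therefore gives
\begin{equation}\label{eq:shifted}
\E\big[\mathbf 1_\Omega|h(X+t\rho\xi)|^2\big]\le e^{(M_0|t|)^\alpha}\varepsilon .
\end{equation}

On $\Omega$, let $p$ be the Taylor polynomial at $0$, of degree $N-1$, of $t\mapsto F(X+t\rho\xi)-G(X)$. By \eqref{eq:taylor},
\[
|p(t)|\le|h(X+t\rho\xi)|+L\rho|t|+Ae^{-N}\qquad(|t|\le\ell).
\]
The weight $e^{-|t|^\alpha}$ has finite mass and finite first moment. So Lemma~\ref{lem:bernstein}, applied to $t\mapsto p(\ell t)$, gives a constant $C_4\ge1$, depending only on $\alpha$, such that \eqref{eq:H1} holds at $x=X$ with $w_0=0$, $M=C_4M_0$, $D'=C_4\rho$, $a_k=1$ and
\[
\mm(\xi)=\int_{-\ell}^{\ell}|h(X+t\rho\xi)|\,M_0e^{-(M_0|t|)^\alpha}dt+\frac M\theta\int_0^{\theta/M}|h(X+t\rho\xi)|\,dt .
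\]
Here $\theta=\eta/(8C_4\sqrt n)$, and the second summand ensures \eqref{eq:H2}. The remaining hypotheses of Lemma~\ref{lem:increment} follow from the choice of $\ell$.

Since $\theta/M\le1/M_0\le\ell$, Minkowski's integral inequality and \eqref{eq:shifted} give $\|\mathbf 1_\Omega H\|_2\le C_5\sqrt\varepsilon$, where $C_5=\int_\R e^{-|t|^\alpha/2}dt+\sqrt e$. Take $\eta'=\eta/C_5$. The quantity $\Gamma$ is a constant multiple of $N^{1/\beta}$. Hence $\Gamma d\le\theta\eta'/3$ for $N=\lfloor cd^{-\beta}\rfloor$ with a suitable $c>0$.

If this $N$ is at least $2$, apply part 2 of Lemma~\ref{lem:increment} on $\Omega$, and use $|F(Y)-F(X)|\le2A$ outside $\Omega$. We obtain
\[
\|F(Y)-F(X)\|_2\le\eta\sqrt\varepsilon+(1+\eta)Ld+CAe^{-N}.
\]
If $N<2$, the same inequality is trivial for $C\ge2e$. Adding $\|h(X)\|_2+Ld$ proves part 1.

\textbf{Part 2.} Choose an integer $j$ such that the mean of $\cos^{2j}$ over a period is at most $1/(4B^2)$. Put
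\[
F(x)=b\cos^j(\pi x_1/d+\vartheta),\qquad b=A\exp\big(-s(\pi j/(Rd))^{1/s}\big).
\]
The function $\cos^j$ is a convex combination of complex exponentials with frequencies in $[-j,j]$. Also $y^k\le(k!)^se^{sy^{1/s}}$ for $y>0$. So $|\partial_v^kF|\le b(\pi j/d)^k\le AR^k(k!)^s$.

Averaging over the phase $\vartheta$ shows that some phase has $\err(P_1)\le b/(2B)$. Now move each point in the coordinate $x_1$, by at most $d$, to the next point where $|F|=b$. The resulting distribution has $\err(P_2)=b\ge B\,\err(P_1)+b/2$.
\end{proof}

\section{Related Works}\label{sec:related}

\subsection{Wasserstein Bounds under Distribution Shift}
\begin{itemize}
\item \textbf{Lipschitz bounds.} Redko et al.\ \cite{redko} and Shen et al.\ \cite{shen} bound the target risk by the source risk plus a transport term. Zhang et al.\ \cite{zhang} prove a $W_1$ bound of this type for Transformer reasoning, and Liu et al.\ \cite{liu} study Wasserstein shifts of the task distribution in in-context learning. The corresponding bound in our setting is \eqref{eq:baseline}.
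\item \textbf{Gevrey models.} The idea of combining Gevrey regularity with optimal transport is due to Wang, Chang and Wu \cite{wcw}, as is the three-term shape of the bound. The exponent $1/(s+1)$ appears there through a choice of cutoff. In our proof it comes from Markov's inequality, and we use none of their estimates.
\end{itemize}
Unlike the Lipschitz bounds, Theorem~\ref{thm:main} has no term proportional to the Lipschitz constant of the model.

\subsection{Extrapolation from Smoothness}
\begin{itemize}
\item \textbf{Holomorphic targets.} Demanet and Townsend \cite{demanet} found the optimal power law for extrapolating an analytic function from an interval. For $s=1$, Theorem~\ref{thm:law} has the same form, $\sigma^{1-\Theta(\sqrt d)}$, and that form is theirs. Adcock, Brugiapaglia and Wang \cite{adcock} treat holomorphic targets in high dimension, for least-squares estimators trained on the uniform law on a cube. They reach large shifts, which we do not.
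\item \textbf{Polynomial and Gevrey functions.} Kalavasis, Zadik and Zampetakis \cite{kzz} prove transfer inequalities for low-degree polynomials using log-concave measures. Kukavica and Li \cite{kukavica} prove observability estimates for Gevrey functions under an additional hypothesis on the function, such as a doubling property.
\end{itemize}
Our results allow a merely Lipschitz target, every $s\ge1$, and every model in $G^s(A,R)$, however it was trained.

\subsection{Interpolation and Polynomial Inequalities}
\begin{itemize}
\item \textbf{Intermediate derivatives.} Consider a Gevrey function of one variable with supremum norm $Ae^{-\Lambda}$. The Cartan--Gorny inequality \cite{gorny} shows that differentiation costs a factor of order $\Lambda^{s+1}$ on an interval, and Kolmogorov's inequality gives $\Lambda^s$ on the line; see \cite{rainer}. The analogues of our upper bounds for one variable, the supremum norm and a zero target follow from these classical results. Step 2 of Lemma~\ref{lem:increment} is a form of Landau's argument. Pointwise bounds for derivatives by maximal functions go back to \cite{kalamajska,mazya}.
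\item \textbf{Weighted Markov--Bernstein inequalities.} Replacing a weight by a comparable polynomial, as in Lemma~\ref{lem:markov}, is a method used by Mastroianni and Totik \cite{mt}. The multiplier in Lemma~\ref{lem:bernstein} is a fast decreasing polynomial in the sense of \cite{ivanov}, built as an Ingham-type product. Dimension-free inequalities for product measures are proved in \cite{kosov}.
\end{itemize}
To our knowledge, the new results here are the transport inequality for Lipschitz targets, the two-sided mean-square law for $s>1$, and the optimal exponent over training distributions.

\end{document}
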